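# Population size limits the accuracy of the bias-discriminability law in Gaussian power-law codes with generic priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Morais and Pillow showed that, to leading order in the noise, perceptual bias is proportional to the derivative of squared discriminability for codes whose Fisher information is a power $q$ of the prior. Here we ask how accurate this law can be made. We consider $N$ neurons with fixed, piecewise smooth tuning curves and additive Gaussian noise of variance $1/k$, and we measure discriminability by Fisher information. For the maximum a posteriori (MAP) decoder, every $q>0$ and every smooth positive prior on a compact interval, we construct a code that obeys the law with error $O(k^{-N-1})$ away from finitely many stimuli. We prove a matching lower bound: for almost every prior in the Gaussian-process ensemble of Morais and Pillow, no $N$-neuron code achieves a better rate on any interval, even if the slope is refitted at each noise level. The construction also applies to the posterior mean, where our lower bound matches for $N\le5$ and is of order $k^{-\lceil 3N/2\rceil}$ otherwise. Finally, for one neuron and the posterior mean, we classify the priors with error $o(k^{-3})$ on an interval where the prior has nonzero derivative. Apart from Weber's law and one unbiased family, they all require the infomax exponent $q=2$.

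## 1 Introduction

Psychophysics describes an observer by how far their percepts are displaced and by how finely they tell stimuli apart. The first quantity is the bias $b(x)=\mathbb E[\hat x\mid x]-x$, and the second is the discrimination threshold $D(x)$. Wei and Stocker [1] connected them by the law

$$b(x)\propto\frac{d}{dx}D(x)^2. \tag{1}$$

Their derivation assumed an infomax code, whose Fisher information $J(x)$ is proportional to the square of the prior $p(x)$. Morais and Pillow [2] extended it to *power-law efficient codes*, $J(x)=k\,p(x)^q$, where $k$ is the signal-to-noise ratio (SNR). They also proposed a nonlinear refinement for one encoder, and measured its accuracy against $k$ on random priors.

Later work identified the leading bias more generally. Prat-Carrabin and Woodford [3] treated the posterior mean for many independent signals. Hahn and Wei [4] treated general priors, encodings and $L_p$ losses. These results describe the term of order $k^{-1}$, and leave open how small the remaining deviation from (eq. 1) can be.

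Many populations share the same Fisher information, so the encoder can be chosen to reduce this deviation. We show that for Gaussian populations, MAP decoding and almost every random prior of the kind used in [2], each neuron buys exactly one order of accuracy.

We first specify the observer model (Section 2). We then give the construction and the matching lower bound for the MAP decoder (Section 3), and turn to the posterior mean and the role of infomax coding (Section 4). Full proofs are in the Supplementary Materials.

## 2 The law in a Gaussian population

Stimuli lie in a compact interval $\mathcal X$, on which the prior $p$ is positive and smooth ($C^\infty$). Fix $q>0$. The response of $N$ neurons is

$$y=f(x)+\xi/\sqrt k,\qquad \xi\sim\mathcal N(0,I_N),\qquad \left|\frac{df}{dx}\right|^2=p(x)^q. \tag{2}$$

Thus $J=kp^q$ exactly. As in [2], we identify discriminability with its Fisher-information expression, $D=J^{-1/2}$ for $d'=1$.

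We call $f$ a *code* if $\mathcal X$ splits into finitely many closed intervals that $f$ maps smoothly and injectively onto disjoint arcs. The tuning curves may therefore jump at finitely many stimuli. Stimuli in the interiors of these intervals are *regular*. A code may depend on $p$ and $q$, but not on $k$.

The case $N=1$ contains the encoder of Wei and Stocker, analyzed in Supplement 3 of [2]. The encoder with stimulus-dependent variance in the main text of [2] is a different model.

To leading order, $b=\kappa\,\frac{d}{dx}D^2$, with the known slopes [2–4]

$$\kappa=\tfrac14-\tfrac1q\quad\text{(MAP)},\qquad \kappa=1-\tfrac1q\quad\text{(posterior mean)}. \tag{3}$$

Throughout, $U$ denotes a compact interval of regular stimuli with nonempty interior. We define the error of the law on $U$ by

$$\mathrm{Err}_k(U)=\inf_{\lambda\in\mathbb R}\ \sup_{x\in U}\Big|\,b(x)-\lambda\frac{d}{dx}D(x)^2\Big|. \tag{4}$$

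The slope is refitted at each SNR, so a lower bound on this error rules out proportionality with any slope.

Statistically, (eq. 2) is a nonlinear regression model. Its leading bias [5], the second-order role of curvature [6–8], and the distributions of its least-squares and MAP estimators [9, 10] are well studied. That literature starts from a given curve $f$. We choose the curve to control successive orders of the bias, and ask when its dimension prevents further control.

## 3 Best attainable accuracy under MAP decoding

The simulations of [2] use priors $p\propto e^{\phi}$, where $\phi$ is a centered Gaussian process with a radial basis function kernel. We call these *random priors*, and allow any positive magnitude and lengthscale.

**Theorem 1** (One order per neuron). *Fix $q>0$ and $N\ge1$, and use the MAP decoder.*

*(a) For every smooth positive prior there is an $N$-neuron code such that, uniformly on every $U$,*

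$$b(x)=\kappa\frac{d}{dx}D(x)^2+O(k^{-N-1}). \tag{5}$$

*With $N+1$ neurons, the same accuracy is attained without jumps.*

*(b) For almost every random prior, every $N$-neuron code and every $U$ satisfy*

$$\liminf_{k\to\infty}\ k^{N+1}\,\mathrm{Err}_k(U)>0. \tag{6}$$

*This also holds for every smooth positive prior that is analytic on no subinterval.*

Fisher information fixes only the speed at which $f$ moves through response space. A curve in $\mathbb R^N$ also has $N-1$ curvatures, and we show that the $(n-1)$st first affects the bias at order $k^{-n}$. Choosing them in turn cancels the terms of orders $2,\dots,N$.

The same construction can set those $N-1$ coefficients equal to *arbitrary* smooth functions. For $N\ge2$, therefore, no refinement of the law based only on $p$ and $J$ is correct at order $k^{-2}$ for all codes.

For the lower bound we must exclude, for every $N$ and $q$, an automatic cancellation at the next order. We express the relevant coefficients through Bernoulli numbers and show that at most one vanishes. One more order of accuracy then forces the prior to solve one of finitely many differential systems, which a random prior almost surely does not.

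## 4 The posterior mean and infomax coding

### 4.1 Populations of any size

The posterior mean produces repulsive, or "anti-Bayesian", biases when $q>1$. The method covers both signs of the slope.

**Theorem 2** (Posterior mean). *Fix $q>0$ and $N\ge1$, and use the posterior mean. Theorem 1(a) holds with $\kappa=1-1/q$. Theorem 1(b) holds for $N\le5$. For $N\ge6$ it holds with $k^{\lceil3N/2\rceil}$ in place of $k^{N+1}$.*

### 4.2 Exceptional priors for a single neuron

Special priors can escape these lower bounds. For a single neuron we can say exactly which ones obey the law through third order.

**Theorem 3** (Third-order classification). *Let $N=1$ and $q>0$, use the posterior mean, and suppose $dp/dx\ne0$ on $U$. Then $\liminf_k k^3\,\mathrm{Err}_k(U)>0$ unless one of the following holds on $U$:*

1. *$D$ is an affine function of $x$ (Weber's law).*
2. *$q=1$ and $D\,\frac{d^2D}{dx^2}$ is constant.*
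3. *$q=2$ and $\big(\frac{d}{dx}D^2\big)^2$ is a polynomial in $D$ of degree at most two.*

*In all three cases, $\mathrm{Err}_k(U)=O(k^{-n})$ for every $n$. In case 2 the bias itself is $O(k^{-n})$ for every $n$. For each $q\neq2$, there are a prior and an interval outside these cases with $\mathrm{Err}_k(U)=O(k^{-3})$.*

Case 3 includes the periodic threshold curves $x=t+\epsilon\sin t$, $D\propto1+\epsilon\cos t$, with $0<\epsilon<1$. So although the leading-order law does not distinguish infomax from other power-law codes, the third-order law does in this model. An observer who obeys it, and who is neither of Weber type nor unbiased to all orders, must have $q=2$.

## 5 Discussion

For Gaussian power-law codes with MAP decoding and almost every random prior, the best error in the bias-discriminability law has order $k^{-N-1}$. The exponent $q$ sets the slope, and the dimension of the population sets the attainable accuracy.

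These are high-SNR statements at fixed $N$. The construction may use strongly curved codes, and we give no bound on the SNR at which its advantage begins. The results also concern the threshold $J^{-1/2}$. A threshold defined by a finite performance criterion has higher-order corrections of its own, which we have not analyzed.

Two gaps remain. For MAP decoding with $N\ge2$ and no jumps, we have placed the best exponent only between $N$ and $N+1$. For the posterior mean with $N\ge6$, our bounds do not match. They would match if no two consecutive numbers $c_n$ in Lemma 2 below vanished for that decoder.

# Supplementary Materials

## 1 Expansion of the bias to all orders

### 1.1 Coordinates and statement

Use the arc length $t=\int^x p^{q/2}$, and let primes denote derivatives in $t$. Then $|f'|=1$. Write

$$x=H(t),\quad w=H'=p^{-q/2},\quad z=\log w,\quad s=\sigma^2=\tfrac1k,\quad \nu=\tfrac2q,\quad\theta=1-\nu.$$

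We have $\log p=-\nu z$ and $\frac{d}{dx}D^2=2sw'$. The prior density of $t$ is $\tilde p=e^{\theta z}$.

For $i,j,m\ge1$, put $G_{ij}=\langle f^{(i)},f^{(j)}\rangle$ and $g_m=G_{mm}$, so that $g_1=1$. Introduce a variable $a$, put $Q=a(1-a)$, and define constants $e_{ijm}$ by

$$\tfrac12\big[a^i(1-a)^j+a^j(1-a)^i\big]=\sum_{1\le m\le(i+j)/2}e_{ijm}Q^m.$$

Then

$$G_{ij}=\sum_m e_{ijm}\,g_m^{(i+j-2m)}. \tag{7}$$

Indeed, both sides are symmetric, agree when $i=j$, and obey

$$G_{ij}'=G_{i+1,j}+G_{i,j+1}. \tag{8}$$

These properties determine them by induction on $|i-j|$.

Give $z^{(j)}$ *weight* $j$ for $j\ge1$. Give $g_m^{(j)}$ weight $2m-2+j$ for $m\ge2$ and $j\ge0$. Then $G_{ij}$ has weight $i+j-2$. Call a polynomial *nonlinear* if all its monomials have degree at least two.

**Lemma 1.** *For either decoder and every $M$, uniformly on $U$,*

$$b=w\sum_{n=1}^M s^n\beta_n+O(s^{M+1}).$$

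*Here $\beta_n$ is a polynomial in the variables above, homogeneous of weight $2n-1$, that depends only on $n$, $q$ and the decoder. It has the form*

$$K_n\beta_n=\alpha_nz^{(2n-1)}+\sum_{m=2}^nA_{nm}\,g_m^{(2n+1-2m)}+\text{nonlinear terms}, \tag{9}$$

*with the following constants.*

| Decoder | $K_n$ | $\alpha_n$ | $\sum_{m=1}^nA_{nm}Q^m$ |
|---|---|---|---|
| MAP | $2^nn!$ | $1-2\nu n$ | $\frac12[a^{2n+1}+(1-a)^{2n+1}-1]$ |
| Mean | $n!$ | $1+\theta n$ | $\frac12[a^{2n+1}+(1-a)^{2n+1}-(1-Q)^n]$ |

Taking $n=1$ recovers (eq. 3). Comparing coefficients of $a^{2n}$ gives $A_{nn}=(-1)^n(n+\frac12)$ for MAP and $A_{nn}=(-1)^nn$ for the mean. In particular, $A_{nn}\ne0$.

The error (eq. 4) is the norm of $b$ in the quotient space $C(U)/\mathrm{span}(w')$. Lemma 1 therefore gives a dichotomy. If there are constants $\lambda_n$ such that

$$\beta_n=\lambda_nz'\ \text{ on }U,\qquad 2\le n\le M, \tag{10}$$

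then $\mathrm{Err}_k(U)=O(k^{-M-1})$. Otherwise, $\liminf_k k^M\mathrm{Err}_k(U)>0$.

### 1.2 Proof for the MAP decoder

We read the distribution of the estimator from its score, as in the geometric approach of [9, 10]. The estimate is $H(\hat\tau)$, where $\hat\tau$ maximizes $-\frac12|y-f(\tau)|^2-s\nu z(\tau)$.

Fix the true value $t$ and a small $\delta>0$. The point $f(t)$ has positive distance from the part of the code with $|\tau-t|\ge\delta$. Also, the objective has second derivative $-1+\langle y-f,f''\rangle-s\nu z''$. Outside an event of probability $O(e^{-c/s})$, the maximizer therefore lies in $(t-\delta,t+\delta)$, and the objective is strictly concave there.

Then $\hat\tau>t+u$ exactly when the derivative of the objective at $t+u$ is positive. That derivative is Gaussian, with variance $s$ and mean $R(u)-s\nu z'(t+u)$, where

$$R(u)=\langle f(t)-f(t+u),f'(t+u)\rangle.$$

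Writing $\Phi$ for the standard normal CDF, we obtain

$$b=\int_{-\delta}^{\delta}\Big[\Phi\Big(\frac{R(u)-s\nu z'(t+u)}{\sigma}\Big)-\mathbf 1_{u<0}\Big]w(t+u)\,du+O(e^{-c/s}). \tag{11}$$

The Taylor series of $R$ is $-\sum_{m\ge1}R_mu^m/m!$, where $R_m=\sum_{i=1}^m\binom miG_{i,m+1-i}$. Here $R_1=1$, $R_2=0$, and $R_m$ has weight $m-1$.

Substitute $u=\sigma\zeta$. The argument of $\Phi$ has the series

$$-\zeta-\sum_{m\ge3}\frac{R_m\sigma^{m-1}\zeta^m}{m!}-\nu\sum_{j\ge1}\frac{z^{(j)}\sigma^j\zeta^{j-1}}{(j-1)!},$$

and $w(t+u)/w(t)$ has the series $\exp\sum_{j\ge1}z^{(j)}\sigma^j\zeta^j/j!$.

For small $\delta$ we have $|R(u)+u|\le|u|/2$. Every $\sigma$-derivative of the integrand is then bounded by a polynomial in $|\zeta|$ times $e^{-\zeta^2/9}$, which justifies termwise expansion to any order. The coefficient of $\sigma^{j+1}$ in $b/w$ has weight $j$. The integrand changes sign under $(\sigma,\zeta)\mapsto(-\sigma,-\zeta)$, and $du=\sigma\,d\zeta$, so only even powers of $\sigma$ remain.

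For the linear terms, let $Z\sim\mathcal N(0,1)$ and use

$$\int[\Phi(-\zeta)-\mathbf 1_{\zeta<0}]\zeta^j\,d\zeta=\frac{\mathbb EZ^{j+1}}{j+1},\qquad \frac{\mathbb EZ^{2n}}{(2n)!}=\frac1{2^nn!}.$$

The linear part of $2^nn!\,\beta_n$ is thus $(1-2\nu n)z^{(2n-1)}-R_{2n}$. Replacing $G_{ij}$ by $a^i(1-a)^j$ turns $-R_{2n}$ into $(1-a)^{2n+1}-(1-a)$. Symmetrizing and applying (eq. 7) gives the first row of the table.

### 1.3 Proof for the posterior mean

Put $\xi_i=\langle f^{(i)}(t),\xi\rangle$, and give it weight $i-1$. The log-likelihood ratio of $\tau=t+\sigma\zeta$ against $t$ has the series

$$\xi_1\zeta-\frac{\zeta^2}2+\sum_{i\ge2}\frac{\sigma^{i-1}\xi_i\zeta^i}{i!}-\frac12\sum_{i+j>2}\frac{\sigma^{i+j-2}G_{ij}\zeta^{i+j}}{i!\,j!}.$$

Since $|f(\tau)-f(t)|\ge c|\tau-t|$, we may restrict to $|\xi|\le\log(1/\sigma)$ and $|\zeta|\le C\log(1/\sigma)$, with an error smaller than every power of $\sigma$. On this range, expand the likelihood, $\tilde p$ and $H$ to any order. The remainders carry only logarithmic extra factors, which we remove by expanding one order further.

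Integrate the numerator and denominator of the posterior mean against $\mathcal N(\xi_1,1)$, and divide. Then average over $\xi$ by Wick's formula, using $\mathbb E\xi_i\xi_j=G_{ij}$. Each step preserves weight, so the coefficient of $\sigma^{j+1}$ in $b/w$ is a polynomial of weight $j$. The symmetry $(\sigma,\xi,\zeta)\mapsto(-\sigma,-\xi,-\zeta)$ removes odd powers of $\sigma$. The same calculation applies without unit speed, with coefficients that are also polynomial in $1/G_{11}$.

*Terms linear in $z$.* Take the straight code $f(\tau)=\tau$, whose posterior is $\mathcal N(y,s)$ tilted by $e^{\theta z}$. Put $I(\tau)=\int_t^\tau(z-z(t))$. The linear part of $b/w$ is

$$\mathbb E\,I(t+\sqrt{2s}\,Z)+\theta s\,\mathbb E\,z'(t+\sqrt{2s}\,Z).$$

Its coefficient of $s^n$ is $(1+\theta n)z^{(2n-1)}/n!$.

*Terms linear in $G$.* Take $z=0$ and $f(\tau)=(\tau,\sqrt\epsilon\,\chi(\tau))$. This perturbs $G_{ij}$ by $\epsilon\chi^{(i)}\chi^{(j)}$. Since the derivatives of $\chi$ at $t$ are arbitrary, such perturbations determine all the linear coefficients. The second neuron multiplies the likelihood by

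$$\exp\Big(\frac{\sqrt\epsilon}{\sigma}\chi(\tau)Z+\frac\epsilon s\chi(\tau)\chi(t)-\frac\epsilon{2s}\chi(\tau)^2\Big).$$

Expand the posterior mean to second order in $\sqrt\epsilon$ and average over $Z$. The coefficient of $\epsilon$ is $s^{-1}\mathrm{Cov}(\tau,\chi)\,[\chi(t)-\mathbb E\chi]$, with moments taken under $\tau\sim\mathcal N(y_1,s)$. Gaussian integration by parts gives, as an identity of series in $s$,

$$\partial_\epsilon b\,\big|_{\epsilon=0}=\mathbb E\big[\chi'(\tau_1)\,(\chi(t)-\chi(\tau_2))\big].$$

Here $y_1\sim\mathcal N(t,s)$, and $\tau_1,\tau_2$ are independent draws from $\mathcal N(y_1,s)$.

Expand about $t$ and replace $\chi^{(i)}\chi^{(j)}$ by $a^i(1-a)^j$. The result is $ae^{sa^2}-ae^{s(1-Q)}$. Symmetrizing its coefficient of $s^n$ gives the second row of the table. ∎

### 1.4 The Weber case

Suppose $N=1$ and $z'=v\ne0$ is constant, so that $H=w/v+\text{const}$. Locally, the MAP estimate of $t$ is $y-s\nu v$, and the posterior is $\mathcal N(y+s\theta v,s)$. For both decoders, up to an error smaller than every power of $s$,

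$$b=\big(e^{2\kappa sv^2}-1\big)\,w/v. \tag{12}$$

## 2 Construction of the codes

We prove part (a) of Theorems 1 and 2. Let $T_2,\dots,T_N$ be any smooth functions of $t$. We construct a code with $\beta_n=T_n$. The choice $T_n=0$ gives (eq. 5).

*Choosing the inner products.* By weight, $\beta_n$ contains no $g_m$ with $m>n$, and contains $g_n$ only in the monomials $g_n'$ and $z'g_n$. Suppose $g_2,\dots,g_{n-1}$ have been chosen. Since $A_{nn}\ne0$, the equation $\beta_n=T_n$ becomes

$$g_n'=\gamma_nz'g_n+S_n(t),$$

with $\gamma_n$ constant and $S_n$ known. This equation has a solution on the whole stimulus interval, to which we may add $C_ne^{\gamma_nz}$.

Define $\Gamma_n=(G_{ij})_{i,j\le n}$ by (eq. 7). Only its last diagonal entry involves $g_n$. If $\Gamma_{n-1}$ is positive definite throughout the compact interval, then so is $\Gamma_n$ for large $C_n$. Starting from $\Gamma_1=1$, we obtain a positive definite $\Gamma_N$.

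*Realizing them by a curve.* This step is a version of the fundamental theorem of curves. Equation (7) also defines $G_{i,N+1}$ for $i\le N$. Put $\omega=\Gamma_N^{-1}(G_{i,N+1})_{i\le N}$, and solve the linear equation

$$f^{(N+1)}=\sum_{j=1}^N\omega_jf^{(j)}$$

in $\mathbb R^N$. Choose the initial vectors $f',\dots,f^{(N)}$ to have Gram matrix $\Gamma_N$.

Let $\Omega$ be the companion matrix of this equation. The Gram matrix of $f',\dots,f^{(N)}$ solves $\Gamma'=\Omega\Gamma+\Gamma\Omega^{\mathsf T}$. By (eq. 8), so does $\Gamma_N$. The two therefore agree everywhere. Thus $f$ has unit speed and the chosen $g_2,\dots,g_N$.

*Removing crossings.* A unit-speed curve on a compact interval can be cut into finitely many injective arcs. Translate them until they are disjoint. This changes no derivatives and gives the required code.

To avoid jumps, choose each $C_n$ so large that $\Gamma_n$ remains positive definite when its first entry is lowered to $1/2$. This is the matrix that (eq. 7) assigns to $g_1=1/2$. Realize it by a curve $\tilde f$ in $\mathbb R^N$. Then $(t/\sqrt2,\tilde f(t))$ is injective in $\mathbb R^{N+1}$, has unit speed, and has the same $g_2,\dots,g_N$. ∎

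## 3 Ruling out accidental cancellation

Since $A_{nn}\ne0$, we can define numbers $c_2,c_3,\dots$ recursively by

$$\alpha_n+\sum_{m=2}^nA_{nm}c_m=0,\qquad n\ge2. \tag{13}$$

**Lemma 2.** *For MAP, at most one $c_n$ is zero. For the posterior mean and every integer $L\ge1$, some $c_m$ with $L<m\le L+\max(2,\lceil L/2\rceil)$ is nonzero.*

*Proof for MAP.* Let $h(u)=\frac\pi2\,\mathrm{sech}^2(\pi u)$, and define $\mathcal B(F)=\int_{\mathbb R}F(\frac12+iu)h(u)\,du$. The logistic density $h$ has characteristic function $(r/2)/\sinh(r/2)$. Hence $\mathcal B(e^{ra})=r/(1-e^{-r})$, the generating function of the Bernoulli numbers. In particular,

$$\mathcal B(1)=1,\qquad \mathcal B(a)=\tfrac12,\qquad \mathcal B(a^{2n+1})=0\quad(n\ge1).$$

The functional $\mathcal B$ is invariant under $a\mapsto1-a$. With subscripts denoting derivatives in $a$, set

$$\Lambda(F)=\nu\,[F_a(1)-F_a(0)]+2(1+\nu)\mathcal B(F)+\tfrac{1-2\nu}3\,\mathcal B(F_{aa}).$$

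Apply this to $F=\sum_mA_{nm}Q^m$. The bracket equals $2n+1$, and $\mathcal B(F)=-\frac12$. Also, $\mathcal B(F_{aa})$ equals $3$ for $n=1$ and $0$ for $n\ge2$.

For $n=1$ we get $\Lambda(F)=0$, so $\Lambda(Q)=0$. For $n\ge2$ we get $\Lambda(F)=2\nu n-1=-\alpha_n$. Uniqueness in (eq. 13) now gives $c_n=\Lambda(Q^n)$.

On the line of integration, $Q=\frac14+u^2$ and $\partial_a^2=-\partial_u^2$. The bracket vanishes for $F=Q^n$ with $n\ge2$. Two integrations by parts yield

$$c_n=\int Q^nW(u)h(u)\,du,\qquad W(u)=2(1+\nu)-\tfrac{1-2\nu}3\pi^2\big(4-6\,\mathrm{sech}^2\pi u\big). \tag{14}$$

The function $W$ is either a nonzero constant or strictly monotone in $|u|$. If it does not change sign, no $c_n$ vanishes. Otherwise it changes sign at a single value $Q=Q_0$. If $c_n=0$ and $m\ne n$, then

$$c_m=\int Q^n\big(Q^{m-n}-Q_0^{m-n}\big)Wh\,du\ne0,$$

because the integrand has constant sign.

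*Proof for the posterior mean.* Near $a=1$, use $Q$ as a coordinate, so that $a=1-Q+O(Q^2)$ and $(1-a)^{2n+1}=O(Q^{2n+1})$. For $m\le2n$, the number $2A_{nm}$ is therefore the coefficient of $Q^m$ in $a^{2n+1}-(1-Q)^n$, where $A_{nm}=0$ for $m>n$. That coefficient is a polynomial in $n$ of degree $m$, with leading coefficient $(-1)^m(2^m-1)/m!$.

Put $n_0=\max(2,\lceil L/2\rceil)$, and suppose $c_m=0$ for $L<m\le L+n_0$. Then $\alpha_n+\sum_{m=2}^LA_{nm}c_m$ is given, for $n\ge n_0$, by a polynomial of degree at most $L$. By (eq. 13) it vanishes at the $L+1$ points $n_0,\dots,n_0+L$, so it vanishes identically. Comparing degrees gives $c_m=0$ for $2\le m\le L$. This leaves $1+\theta n\equiv0$, which is impossible. ∎

## 4 Proof of the lower bounds

Take $M=\lceil3N/2\rceil$ for the posterior mean with $N\ge6$, and $M=N+1$ otherwise. Suppose the lower bound fails for some code and some $U$, so that (eq. 10) holds. We first prove the following claim.

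**Claim.** *On a subinterval, $z$ is the first coordinate of a solution of $Y'=\mathcal F(Y)$. Here $\mathcal F$ is analytic on an open subset of $\mathbb R^d$, with $d\le4M-4$, and belongs to a finite list that depends only on $N$, $q$ and the decoder.*

### 4.1 The law determines the highest derivatives

For $2\le n\le M$, put $h_n=g_n-c_nz^{(2n-2)}$. Give both $h_n$ and $\lambda_n$ weight $2n-2$. We show by induction that

$$h_n'=P_n, \tag{15}$$

where $P_n$ is a fixed nonlinear polynomial of weight $2n-1$ in the derivatives of $z$ and in $h_2,\dots,h_n,\lambda_2,\dots,\lambda_n$.

If this holds for all $m<n$, then every derivative of positive order of such an $h_m$ is also a nonlinear polynomial in these variables. Substitute $g_m=c_mz^{(2m-2)}+h_m$ into (eq. 9) and (eq. 10). The coefficient of $z^{(2n-1)}$ cancels by (eq. 13). The only linear term left is $A_{nn}h_n'$, which proves (eq. 15).

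Being nonlinear, $P_n$ involves derivatives of $z$ only up to order $2n-2$. By (eq. 7), each $G_{ij}$ with $i,j\le M$ is now a fixed polynomial of weight $i+j-2$ in the derivatives of $z$, the $h_m$ and the $\lambda_m$.

### 4.2 Finite dimension gives one more equation

Let $r\le N$ be the largest integer for which $f',\dots,f^{(r)}$ are independent at some point of $U$. Pass to a subinterval on which they are independent throughout. By maximality, $f^{(r+1)}$ lies in their span. Differentiating shows that all higher derivatives do too. Thus

$$c_mz^{(2m-2)}+h_m=\sum_{i,j\le r}G_{im}(\Gamma_r^{-1})_{ij}G_{jm},\qquad r<m\le M. \tag{16}$$

*Case 1: some $m$ with $r<m\le M$ has $c_m\ne0$.* Every entry on the right of (eq. 16) has weight at most $2m-3$. Hence $z^{(2m-2)}$ is a fixed rational function of

$$Y=(z,\dots,z^{(2m-3)},h_2,\dots,h_m,\lambda_2,\dots,\lambda_m),$$

analytic where $\det\Gamma_r\ne0$. Together with (eq. 15) and $\lambda_n'=0$, this proves the claim.

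For the mean with $N\ge6$, Lemma 2 with $L=N$ shows that Case 1 always applies. Otherwise $M=N+1$. For $N\ge2$, Lemma 2 then shows that $c_N$ and $c_{N+1}$ are not both zero (take $L=N-1\le4$ for the mean). So if Case 1 fails, then $r=N$ and $c_{N+1}=0$, and we are in one of the next two cases.

*Case 2: $N\ge2$ and $c_N\ne0$.* Put $\zeta=z^{(2N-1)}$. By weight, $P_M$ can contain $\zeta'$ only in a term $\epsilon z'\zeta'$, with $\epsilon$ constant. Replace $h_M$ by $\tilde h=h_M-\epsilon z'\zeta$, whose derivative does not contain $\zeta'$.

Consider (eq. 16) with $m=M$. Its left side is $\tilde h+\epsilon z'\zeta$. On its right side, the only entry containing $\zeta$ is

$$G_{NM}=\tfrac12g_N'=\tfrac12(c_N\zeta+P_N).$$

The equation is therefore quadratic in $\zeta$, with leading coefficient $\frac14c_N^2(\Gamma_N^{-1})_{NN}>0$. Its coefficients are fixed rational functions of

$$Y=(z,\dots,z^{(2N-2)},h_2,\dots,h_N,\tilde h,\lambda_2,\dots,\lambda_M).$$

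If the discriminant is positive somewhere, then on a subinterval $\zeta$ follows one of the two simple roots. Otherwise $\zeta$ is the vertex of the quadratic throughout. Each of these three expressions is analytic in $Y$ on an open set, and each closes the system.

*Case 3: $N=1$ and $c_2=0$.* Then $\alpha_2=0$, so $q=8$ for MAP and $q=4/3$ for the mean. In both cases $\kappa\ne0$. Since $g_2=0$, weight and (eq. 12) give $\beta_2=Bz'z''+2\kappa^2z'^3$ for a constant $B$. Thus

$$z'\,(Bz''+2\kappa^2z'^2-\lambda_2)=0.$$

If $B=0$ or $z'\equiv0$, then $z'$ is constant and $z''=0$. Otherwise $z''=(\lambda_2-2\kappa^2z'^2)/B$ on a subinterval. This completes the proof of the claim.

### 4.3 Random priors solve none of these systems

In the stimulus coordinate, the system reads $dY/dx=e^{-z}\mathcal F(Y)$. Its solutions are analytic, so $p=e^{-\nu z}$ is analytic on a subinterval. This proves the lower bounds for priors that are analytic on no subinterval.

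At any point of the subinterval, the first $d+1$ derivatives of $\log p$ with respect to $x$ are a fixed smooth function of $Y\in\mathbb R^d$. They therefore lie in a fixed Lebesgue-null subset of $\mathbb R^{d+1}$.

For a random prior, those derivatives at a fixed $x_0$ form a nondegenerate Gaussian vector. Indeed, $\sum_ju_j\,\partial_x^j\phi(x_0)$ has variance $\int|\sum_ju_j(i\omega)^j|^2S(\omega)\,d\omega$, and the spectral density $S$ is positive. So the null set is hit with probability zero. A union over rational $x_0$ and the finite list of systems completes the proofs of Theorems 1 and 2. ∎

## 5 Classification for a single neuron

### 5.1 The second and third coefficients

We differentiate along the heat flow, in the manner of the $\Gamma$-calculus [11]. The coefficients $\beta_n$ are local, so we may take $f(t)=t$ on the whole line and make $z$ constant outside a compact set.

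Let $\mathsf P_s$ denote convolution with $\mathcal N(0,s)$. Put $u=\mathsf P_s\tilde p$ and $\ell=u'/u$. The posterior mean of a function $\varphi$ is $\bar\varphi=\mathsf P_s(\tilde p\varphi)/u$. For a compactly supported smooth $\varphi$,

$$I(s):=\int\tilde p\,\varphi\,(H+b)=\int u\,\bar\varphi\bar H.$$

Let $\mathcal D=\partial_s-\frac12\partial_t^2-\ell\partial_t$. The heat equation gives $\mathcal D\bar\varphi=\mathcal D\bar H=\mathcal D\ell=0$. We also have

$$\mathcal D(\psi')=(\mathcal D\psi)'+\ell'\psi',\qquad \mathcal D(\psi\chi)=\psi\mathcal D\chi+\chi\mathcal D\psi-\psi'\chi',\qquad \partial_s\!\int u\psi=\int u\,\mathcal D\psi.$$

Applying these rules repeatedly and setting $s=0$ gives

$$\partial_s^2I=\int\tilde p\,[\varphi''w'-2\ell'\varphi'w],$$

$$\partial_s^3I=\int\tilde p\,[-\varphi'''w''+6\ell'\varphi''w'+3\ell''(\varphi'w)'-6\ell'^2\varphi'w].$$

Integrating by parts shows that $n!\,\tilde pw\beta_n=(\tilde pw\Psi_n)'$, where

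$$\tilde pw\Psi_2=(\tilde pw')'+2\tilde p\ell'w,\qquad \tilde pw\Psi_3=(\tilde pw'')''+6(\tilde p\ell'w')'+3(\tilde p\ell'')'w+6\tilde p\ell'^2w.$$

Put $v=z'$, $\eta=1+\theta$ and $\mu=1+2\theta$. At $s=0$ we have $\ell=\theta v$, and $\tilde pw=e^{\eta z}$. Hence

$$\Psi_2=\mu v'+\eta v^2, \tag{17}$$

$$\Psi_3=(1+3\theta)v'''+(4+8\theta+3\theta^2)vv''+(3+7\theta+6\theta^2)v'^2+\eta(6+7\theta)v^2v'+\eta^2v^4. \tag{18}$$

Integrating once, $\beta_n$ is a constant multiple of $z'$ exactly when

$$\Psi_n\in\mathrm{span}\{1,e^{-\eta z}\}\quad(\eta\ne0),\qquad \Psi_n\in\mathrm{span}\{1,z\}\quad(\eta=0). \tag{19}$$

We must determine when (eq. 19) holds for both $n=2$ and $n=3$. Since $v\ne0$ on $U$, we may write $v^2=V(z)$. With dots for derivatives in $z$,

$$v'=\tfrac12\dot V,\qquad vv''=\tfrac12V\ddot V,\qquad v'''=\tfrac12V\dddot V+\tfrac14\dot V\ddot V.$$

### 5.2 Exponents other than 1 and 2

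Here $\eta\ne0$, $\theta\ne0$ and $\theta<1$. For $n=2$, (eq. 19) is a linear equation for $V$. When $\mu\ne0,2$, its solutions are

$$V=V_0+V_1e^{-\eta z}+V_2e^{-r\eta z},\qquad r=2/\mu. \tag{20}$$

When $\mu=0$ the last term is absent. When $\mu=2$ it is replaced by $V_2ze^{-\eta z}$.

The expression $\Psi_3$ is a quadratic form in $V$ and its derivatives, with constant coefficients. It sends $e^{\rho z}$ to $\Delta(\rho)e^{2\rho z}$, where

$$\Delta(\rho)=\tfrac34(1+3\theta)\rho^3+\tfrac14\eta(11+12\theta)\rho^2+\tfrac12\eta(6+7\theta)\rho+\eta^2.$$

Substitution gives

$$\Delta(-\eta)=\tfrac34\eta^2\,\theta(\theta-1),\qquad \Delta(-2\eta/\mu)=\frac{4\eta^3}{\mu^3}\,\theta(\theta-1)\quad(\mu\ne0). \tag{21}$$

Both values are nonzero.

For $\mu\neq0,2$, the exponents in $\Psi_3$ are $0,1,r,2,1+r,2r$, in units of $-\eta z$. Equation (19) allows only $0$ and $1$. Since $\mu<3$, the following cases are exhaustive.

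- If $r<0$ or $r>1$, the extreme exponent $2r$ cannot cancel, so $V_2=0$. The exponent $2$ then forces $V_1=0$.
- If $\frac23<r<1$, the largest exponent $2$ forces $V_1=0$. The exponent $2r>1$ then forces $V_2=0$.
- If $\mu=2$, the coefficient of $z^2e^{-2\eta z}$ forces $V_2=0$. In that case, and when $\mu=0$, the exponent $2$ forces $V_1=0$.

Thus $v=dw/dx$ is constant, which is case 1 of Theorem 3. Conversely, (eq. 12) shows that case 1 obeys the law to all orders, for any $q$.

### 5.3 The exponent $q=1$

Now $\theta=-1$ and $\eta=0$. The condition on $\Psi_2$ reads $v'=-\lambda z-C$. It follows that $v''=-\lambda v$, and that $V+\lambda z^2$ is affine in $z$. Equation (18) becomes

$$\Psi_3=2\lambda v'+\lambda v^2+2v'^2.$$

This is a polynomial in $z$ of degree at most two, whose $z^2$ coefficient is $\lambda^2$. Hence (eq. 19) forces $\lambda=0$. So $v'=w\,d^2w/dx^2$ equals a constant $\gamma$, which is case 2.

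For the converse, first suppose $\gamma>0$. Shift $t$ so that $w\propto e^{\gamma t^2/2}$, and compute the local coefficients using the Gaussian prior $\tilde p\propto1/w$ on the line. The posterior is $\mathcal N(ry,rs)$ with $r=1/(1+\gamma s)$. The mean percept is therefore

$$\mathbb E\,H\big(rt+Z\sqrt{(1-r^2)/\gamma}\big).$$

A Gaussian integral shows that its derivative in $t$ is $w(t)$. By symmetry, its value at $0$ is $H(0)$. So it equals $H(t)$, and every $\beta_n$ vanishes. These coefficients are polynomials in $(v,\gamma)$, so they also vanish for $\gamma\le0$.

### 5.4 The infomax exponent $q=2$

Here $\tilde p$ is constant, so $H+b=\mathsf P_{2s}H$ and $w\beta_n=w^{(2n-1)}/n!$. The law holds at second order exactly when $w'''=\lambda w'$ for some $\lambda$. It then holds at every order.

Since $w'\ne0$, this condition is equivalent to $w'^2$ being a polynomial in $w$ of degree at most two. As $D=\sigma w$ and $\frac d{dx}D^2=2sw'$, this is case 3.

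### 5.5 Sharpness of the third order

For $q\ne1,2$, take $V=1+e^{-\eta z}$. For $q=1$, take $V=1+z^2$. Solve $z'=\sqrt{V(z)}$ on a short interval, and extend $p=e^{-\nu z}$ to a smooth positive prior. Then (eq. 19) holds for $n=2$ and fails for $n=3$. The error has exact order $k^{-3}$, which completes the proof of Theorem 3. ∎
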